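# Consistency of Exponential Epi-Spline Estimators: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the consistency theorem of Royset and Wets for maximum likelihood density estimation under soft information. As in their theorem, the mesh and order are fixed, and the sample is drawn independently from a density that is itself an exponential epi-spline. Read literally, the theorem is false, even for polyhedral constraints: its hypotheses must be placed on the constraint sets *after* these are restricted to functions that integrate to one. With that correction, we prove all of its conclusions in a few lines, from the strong law of large numbers and the inequality $e^{-t}\ge 1-t$. A separate finite sample bound yields a necessary and sufficient condition for the conclusions. We also give three conditions on the soft information under which the theorem holds exactly as printed.

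## 1 Introduction

Observations are seldom all that is known about a density. There may also be information about its shape, smoothness or moments, and such *soft information* is naturally expressed by constraints in a maximum likelihood problem. Royset and Wets [12] formulate this problem over exponential epi-splines, which are exponentials of piecewise polynomials. They let the constraints be random, vary with the sample size, and even be wrong. Their central result, Theorem 4 of [12], concerns independent sampling from an exponential epi-spline on a fixed mesh. It states that accumulation points of the estimates are Kullback-Leibler projections of the true density on the limiting constraint set. It also states that they agree with the true density off the mesh when the constraints are asymptotically correct.

The proof in [12] adds indicator functions to the objectives, verifies epi-convergence case by case, and invokes the theory of convergence of minimizers in [11, Chapter 7]. This follows a line of work that includes [4, 6, 3]. Later treatments reach much larger classes of functions by means of a law of large numbers for lower semicontinuous functions [14] or parametric Fatou lemmas [5]. Another route, which allows random feasible sets, assumes uniform convergence on a compact set containing the solutions [15, §5.1].

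None of these tools is needed here. The data enter the problem through a single vector of averages and the objective is linear, so one can pass to the limit directly in the inequality that expresses optimality. Comparing an estimate with a feasible competitor is a classical idea that goes back at least to Wald [17]. The closest version known to us is the one in [15], and we claim no novelty for the idea. Our proof reduces it to one limit and one identity, and it uses no result from [12] or from variational analysis.

We must also say plainly that Theorem 4 of [12] cannot be proved as printed, because it is false. Its proof takes for granted that convergence of the constraint sets survives intersection with the constraint that a density integrate to one. Section 5 gives a counterexample with two cells and polyhedral constraints. We therefore prove the theorem with its hypotheses placed on the intersected sets, which is what the proof in [12] actually uses. No conclusion is weakened. We then determine exactly when the printed conclusions hold, and show that the printed statement is correct for any fixed closed constraint set, among other cases.[^1]

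The finite sample bound used for this purpose is an oracle inequality. Related bounds appear in [10] for generalized linear models with convex constraints, and in [8] for model selection. Rates for unconstrained log-spline estimators are given in [16, 2]. Our bound is confined to a fixed finite-dimensional family containing the true density, but it allows arbitrary constraint sets within that family.

Section 2 defines the estimator. Section 3 proves consistency and then the error bound. Section 4 treats soft information for which no correction is needed, and Section 5 gives the counterexamples.

[^1]: All references to the printed statement are to the manuscript [12] of April 29, 2013. We have not consulted the later journal article [13] and make no claim about its wording.

## 2 Exponential Epi-Spline Estimator

We keep the setting of [12], with lighter notation.

### 2.1 Epi-Splines

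Fix an order $p\ge 0$ and a mesh $m=\{m_k\}_{k=0}^N$ with $m_0<\dots<m_N$. Integrals are over $[m_0,m_N]$, and $|\cdot|$ is the Euclidean norm.

**Definition 1** (epi-spline). *An* epi-spline *is a function $s:[m_0,m_N]\to\mathbb R$ that is a polynomial of degree at most $p$ on each cell $(m_{k-1},m_k)$. The function $e^{-s}$ is an* exponential epi-spline.

An epi-spline has a unique parameter $r=(r_{\rm mesh},r_{\rm ess})\in\mathbb R^n$, where $n=(p+2)N+1$. The vector $r_{\rm mesh}$ lists its values on $m$. The *essential* part $r_{\rm ess}$ lists, cell by cell, its coefficients in powers of $x-m_{k-1}$. Thus $s(x)=\langle c(x),r\rangle$, where the components of $c$ are the indicators of the mesh points and the functions $(x-m_{k-1})^j$, $0\le j\le p$, set to zero outside the $k$th cell.

Three properties are immediate.

- The function $c$ is bounded. We put $M:=\sup_x|c(x)|$.
- The mesh components of $c(x)$ vanish for $x\notin m$.
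- We have $\langle c(\cdot),r\rangle=0$ almost everywhere if and only if $r_{\rm ess}=0$, because a nonzero polynomial has finitely many roots.

Since $c$ is bounded, the total mass
$$I(r):=\int e^{-\langle c(x),r\rangle}dx$$
is continuous in $r$.

### 2.2 Maximum Likelihood Estimator

The following assumptions are in force throughout the paper. The true density is $h^0=e^{-s^0}$ on $[m_0,m_N]$, with $s^0=\langle c(\cdot),r^0\rangle$, and $X^0,X^1,X^2,\dots$ are independent with density $h^0$. At sample size $\nu$, the soft information is an arbitrary, possibly random, set $R^\nu\subset\mathbb R^n$. We write
$$R_I^\nu:=\{r\in R^\nu\mid I(r)=1\},\qquad \mu^\nu:=\frac1\nu\sum_{i=1}^\nu c(X^i),\qquad \mu:=E\{c(X^0)\}.$$
The estimate is $h^\nu=e^{-\langle c(\cdot),r^\nu\rangle}$, where $r^\nu$ is any optimal solution of the negative log-likelihood problem
$$P^\nu:\quad \min_{r\in R_I^\nu}\ \langle\mu^\nu,r\rangle .$$
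As in [12, Theorem 4], we assume that such solutions exist.

Let $D(r):=\langle\mu,r-r^0\rangle$, which depends on $r$ only through $r_{\rm ess}$. If $I(r)=1$ and $h=e^{-\langle c(\cdot),r\rangle}$, then $D(r)=\int h^0\log(h^0/h)\,dx$ is the Kullback-Leibler divergence $d_{KL}(h^0\|h)$.

**Definition 2** (Kullback-Leibler projection). *The* projection *of $h^0$ relative to $R\subset\mathbb R^n$ is*
$$\mathcal P(R):=\operatorname{argmin}\{D(r)\mid r\in R,\ I(r)=1\}.$$

This is Definition 5 of [12], written in terms of parameters. The unrestricted projection is $\mathcal P(\mathbb R^n)$.

For sets $A^\nu\subset\mathbb R^n$, $\liminf A^\nu$ consists of the limits of sequences with $a^\nu\in A^\nu$ for all large $\nu$. The set $\limsup A^\nu$ consists of the limits of such points along subsequences. When the two sets agree, they define $\lim A^\nu$. Convergence along a subsequence $K$ is written $\to^K$.

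## 3 Consistency and Error Bounds

We begin with the main result.

**Theorem 1** (consistency). *Under the assumptions of Subsection 2.2, the following hold almost surely for every accumulation point $r^\infty$ of $\{r^\nu\}$.*

*If $\lim R_I^\nu$ exists, then $r^\infty\in\mathcal P(\lim R_I^\nu)$.*

*Whether or not this limit exists, if there are $\hat r^\nu\in R_I^\nu$ with $\hat r^\nu\to r^0$, then:*

*(i) $r^\infty\in\mathcal P(\mathbb R^n)$;*

*(ii) $r^\infty_{\rm ess}=r^0_{\rm ess}$;*

*(iii) if $r^\nu\to^K r^\infty$, then $\langle c(\cdot),r^\nu\rangle\to^K s^0$ and $h^\nu\to^K h^0$ uniformly on $[m_0,m_N]\setminus m$.*

**Proof:** By the strong law of large numbers, $\mu^\nu\to\mu$ almost surely. Fix such an outcome and let $r^\nu\to^K r^\infty$. Continuity of $I$ gives $I(r^\infty)=1$.

Suppose that $\hat r^\nu\in R_I^\nu$ for all large $\nu$ and $\hat r^\nu\to\hat r$. Optimality of $r^\nu$ gives $\langle\mu^\nu,r^\nu-\hat r^\nu\rangle\le0$, and the limit along $K$ is
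$$D(r^\infty)\le D(\hat r).\tag{1}$$
If $\lim R_I^\nu$ exists, then it contains $r^\infty$ and each of its points can serve as $\hat r$. This proves the first assertion.

For the second, take $\hat r=r^0$, so that $D(r^\infty)\le0$. Let $r$ be any point with $I(r)=1$, and put $g=\langle c(\cdot),r-r^0\rangle$. Since $\int e^{-g}h^0dx=I(r)=1=\int h^0dx$,
$$D(r)=\int\big(e^{-g}-1+g\big)\,h^0\,dx.\tag{2}$$
The integrand is zero where $g=0$ and positive elsewhere. Hence $D(r)\ge0$, with equality if and only if $r_{\rm ess}=r^0_{\rm ess}$. This gives (i) and (ii).

Finally, for $x\notin m$ we have $|\langle c(x),r^\nu\rangle-s^0(x)|\le M|r^\nu_{\rm ess}-r^0_{\rm ess}|\to^K0$. Since $s^0$ is bounded, the exponentials also converge uniformly, which is (iii). □

The argument around (2) is the usual proof of the information inequality [7]. The exceptional null set depends only on the sample, so the limit of the constraint sets need not be deterministic.

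By the *printed statement* we mean Theorem 4 of [12]. It is Theorem 1 with $R^\nu$ in place of $R_I^\nu$ throughout, and with the limit in the first assertion assumed deterministic. Its proof in [12] uses, without justification, the identity
$$\lim R_I^\nu=\{r\in\lim R^\nu\mid I(r)=1\}.\tag{3}$$
When (3) holds, $\mathcal P(\lim R_I^\nu)=\mathcal P(\lim R^\nu)$ and the two first assertions coincide. The second assertion is obtained in [12] by reference to the same argument, which requires the points $\hat r^\nu$ to be feasible in $P^\nu$. Theorem 1 therefore contains everything that this argument establishes. Also, replacing $R^\nu$ by $R_I^\nu$ does not change $P^\nu$. So Theorem 1 is the printed statement under the convention that the soft information includes the normalization.

The proof of consistency is now complete. The rest of this section shows that the correction is sharp and removes the need for accumulation points.

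Let $\|r\|_0:=E|\langle c(X^0),r\rangle|$. Since $h^0>0$, this is a norm on the finite-dimensional space of essential parts. Hence there is a constant $\kappa$, depending only on $p$, $m$ and $h^0$, such that $|r_{\rm ess}|\le\kappa\|r\|_0$ for all $r$.

The next estimate is an inequality of Pinsker [9], in the form given by Barron [1] but with a larger constant. We include a direct proof.

**Proposition 1** *If $I(r)=1$, then $\|r-r^0\|_0\le D(r)+2\sqrt{D(r)}$.*

**Proof:** For $t\in\mathbb R$, let $u=e^{-t/2}-1$ and $v=t+2u$. Then $v\ge0$ and $\varphi(t):=e^{-t}-1+t=u^2+v$. Therefore
$$|t|=|v-2u|\le\varphi(t)+2\sqrt{\varphi(t)}.$$
Put $t=\langle c(X^0),r-r^0\rangle$ and take expectations. The conclusion follows from (2) and $E\sqrt\varphi\le\sqrt{E\varphi}$. □

We measure the sampling error and the error in the soft information by
$$\varepsilon^\nu:=\kappa|\mu^\nu-\mu|\qquad\text{and}\qquad\delta^\nu:=\inf_{r\in R_I^\nu}D(r).$$
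Note that $0\le\delta^\nu\le D(r^\nu)$.

**Theorem 2** (finite sample error). *Under the assumptions of Subsection 2.2, almost surely, for every $\nu$,*
$$(1-\varepsilon^\nu)\Big(1+\sqrt{D(r^\nu)}\Big)\le(1+\varepsilon^\nu)\Big(1+\sqrt{\delta^\nu}\Big).$$

**Proof:** Almost surely no sample point lies on $m$. The mesh components of $\mu^\nu-\mu$ then vanish, so $|\langle\mu^\nu-\mu,r\rangle|\le\varepsilon^\nu\|r\|_0$ for all $r$.

Take $\hat r\in R_I^\nu$ and set $a=\sqrt{D(r^\nu)}$ and $b=\sqrt{D(\hat r)}$. By optimality, the triangle inequality and Proposition 1,
$$a^2-b^2\le\langle\mu-\mu^\nu,r^\nu-\hat r\rangle\le\varepsilon^\nu(a^2+2a+b^2+2b)\le\varepsilon^\nu(a+b)(a+b+2).$$
Hence $a-b\le\varepsilon^\nu(a+b+2)$, which is trivially true if $a+b=0$. This rearranges to $(1-\varepsilon^\nu)(1+a)\le(1+\varepsilon^\nu)(1+b)$. Now take the infimum over $\hat r$. □

**Corollary 1** *Under the assumptions of Subsection 2.2, the following hold almost surely.*

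*(i) If $\delta^\nu$ is bounded along a subsequence $K$, then so is $r^\nu_{\rm ess}$, and $D(r^\nu)-\delta^\nu\to^K0$.*

*(ii) The whole sequence $r^\nu_{\rm ess}$ converges to $r^0_{\rm ess}$ if and only if there are $\hat r^\nu\in R_I^\nu$ with $\hat r^\nu_{\rm ess}\to r^0_{\rm ess}$. In that case, $h^\nu\to h^0$ uniformly on $[m_0,m_N]\setminus m$.*

*(iii) If $r^0\in R^\nu$ and $\varepsilon^\nu\le1/2$, then $d_{KL}(h^0\|h^\nu)\le16(\varepsilon^\nu)^2$.*

**Proof:** Since $\varepsilon^\nu\to0$ almost surely and $\delta^\nu\le D(r^\nu)$, Theorem 2 gives the limit in (i). Proposition 1 then bounds $r^\nu_{\rm ess}$ along $K$.

In (ii), necessity follows by taking $\hat r^\nu=r^\nu$. For sufficiency, $\delta^\nu\le D(\hat r^\nu)\to0$, so $D(r^\nu)\to0$ by (i). Proposition 1 then gives $r^\nu_{\rm ess}\to r^0_{\rm ess}$. Uniform convergence follows as in Theorem 1.

In (iii), $\delta^\nu=0$, and Theorem 2 gives $\sqrt{D(r^\nu)}\le2\varepsilon^\nu/(1-\varepsilon^\nu)\le4\varepsilon^\nu$. □

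Suppose that the soft information never excludes $h^0$. Then (ii) gives convergence without passing to a subsequence. The convergence is uniform on all of $[m_0,m_N]$ if $h^0$ and the $h^\nu$ are continuous. Since $E(\varepsilon^\nu)^2\le\kappa^2M^2/\nu$, item (iii) gives the usual parametric rate $1/\nu$, in probability, for the divergence.

We can now say exactly when the conclusions of the printed statement are valid.

**Corollary 2** (exact condition). *Under the assumptions of Subsection 2.2, the following hold almost surely whenever $r^\nu\to^K r^\infty$. If $R^\infty=\lim R^\nu$ exists, then*
$$r^\infty\in\mathcal P(R^\infty)\iff\delta^\nu\to^K\inf\{D(r)\mid r\in R^\infty,\ I(r)=1\}.$$
*Whether or not that limit exists, conclusions (i)–(iii) of Theorem 1 hold for $r^\infty$ if and only if $\delta^\nu\to^K0$.*

**Proof:** We have $0\le\delta^\nu\le D(r^\nu)\to^K D(r^\infty)$, so Corollary 1(i) gives $\delta^\nu\to^K D(r^\infty)$. The first equivalence follows because $r^\infty\in R^\infty$ and $I(r^\infty)=1$. The second follows because, by the proof of Theorem 1, conclusions (i)–(iii) together are equivalent to $D(r^\infty)=0$. □

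## 4 Soft Information

For many kinds of soft information, no correction is needed. Let $\mathbf 1$ be the parameter of the constant epi-spline $1$, so that $I(r+\beta\mathbf 1)=e^{-\beta}I(r)$. Following [12], we call $P^\nu$ *loosely constrained* if, for each $r\in R^\nu$ with $I(r)<1$, some $r'\in R_I^\nu$ satisfies $\langle\mu^\nu,r'\rangle<\langle\mu^\nu,r\rangle$.

**Proposition 2** *Under the assumptions of Subsection 2.2, the printed statement is true if, almost surely, one of the following holds:*

*(a) each point of $\liminf R^\nu$ belongs to $R^\nu$ for all sufficiently large $\nu$, with a threshold that may depend on the point;*

*(b) $r+\beta\mathbf 1\in R^\nu$ for all $\nu$, $r\in R^\nu$ and $\beta\in\mathbb R$;*

*(c) for all $\nu$, $R^\nu$ is convex and $P^\nu$ is loosely constrained.*

**Proof:** Let $\mu^\nu\to\mu$ and $r^\nu\to^K r^\infty$, so that $r^\infty\in\limsup R^\nu$ and $I(r^\infty)=1$. It suffices to prove (1) for every $\hat r\in\liminf R^\nu$ with $I(\hat r)=1$. Both assertions then follow as in Theorem 1. Choose $\hat r^\nu\in R^\nu$ with $\hat r^\nu\to\hat r$.

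Under (a), $\hat r\in R_I^\nu$ for all large $\nu$. Under (b), the points $\hat r^\nu+(\log I(\hat r^\nu))\mathbf 1$ lie in $R_I^\nu$ and tend to $\hat r$. In both cases, (1) applies directly.

Under (c), we may assume that $\hat r_{\rm ess}\ne r^\infty_{\rm ess}$, since otherwise (1) is an equality. The densities $\hat h$ and $h^\infty$ with parameters $\hat r$ and $r^\infty$ then differ on a set of positive measure, and
$$I\big(\tfrac12(r^\infty+\hat r)\big)=\int\sqrt{h^\infty\hat h}\,dx<\int\tfrac12(h^\infty+\hat h)\,dx=1.$$
For large $\nu\in K$, the point $q^\nu=\frac12(r^\nu+\hat r^\nu)\in R^\nu$ therefore has $I(q^\nu)<1$. Since $P^\nu$ is loosely constrained and $r^\nu$ is optimal, $\langle\mu^\nu,r^\nu\rangle<\langle\mu^\nu,q^\nu\rangle$. That is, $\langle\mu^\nu,r^\nu-\hat r^\nu\rangle<0$, and the limit along $K$ is (1). □

We apply this to the constraints considered in [12, Section 4].

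**Fixed constraints.** Condition (a) holds if $R^\nu$ is a fixed closed set, convex or not. Each constraint in [12, Section 4] consists of equations or weak inequalities between continuous functions of $r$. Hence any combination of them is covered, provided that it does not change with $\nu$.

**Reference densities.** Let $R^\nu=\{r\in C\mid L(r)\le\phi(\nu)\}$, where $C$ is closed, $L$ is real-valued and $\phi(\nu)\to\infty$. Then $\lim R^\nu=C$ and (a) holds. This covers expanding Kullback-Leibler neighborhoods of a reference density on $[m_0,m_N]$ with finite entropy.

**Shape and smoothness.** Continuity, smoothness, monotonicity, log-concavity and bounds on $h'/h$ are unaffected when $h$ is multiplied by a positive constant. They satisfy (b), even if they vary with $\nu$ or with the data.

## 5 Counterexamples

In both examples, $p=0$ and $m=\{0,1,2\}$. An exponential epi-spline takes the values $u=e^{-a_1}$ on $(0,1)$ and $v=e^{-a_2}$ on $(1,2)$, where $r_{\rm ess}=(a_1,a_2)$. Thus $I(r)=u+v$.

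The true parameter $r^0$ has $(u,v)=(2/3,1/3)$, and we let $\bar r$ have $(u,v)=(1/3,2/3)$. Both have zero mesh components. Then $D(\bar r)=\frac13\log2>0$.

### 5.1 Polyhedral Soft Information

Let $b^\nu=\frac23-\frac1{3\nu}$ and
$$R^\nu=\Big\{r\ \Big|\ r_{\rm mesh}=0,\quad \tfrac13\le u\le b^\nu,\quad uv\le\tfrac29\Big\}.$$
This is a deterministic polyhedron, since the inequalities read $-\log b^\nu\le a_1\le\log3$ and $a_1+a_2\ge\log(9/2)$. The constraints are of kinds proposed in [12]: bounds on density values, and a lower bound on the divergence from a reference density, here the uniform one.

The sets $R^\nu$ increase, and their limit $R^\infty$ is obtained by replacing $b^\nu$ with $2/3$. The points with zero mesh components and $(u,v)=(b^\nu,1/3)$ lie in $R^\nu$ and tend to $r^0$. Both hypotheses of the printed statement therefore hold, and $\mathcal P(R^\infty)=\{r^0\}$.

However, when $u+v=1$, the inequality $uv\le2/9$ means that $u\le1/3$ or $u\ge2/3$. Since $1/3\le b^\nu<2/3$, it follows that $R_I^\nu=\{\bar r\}$. So $r^\nu=\bar r$ for every $\nu$ and every sample, and every conclusion of the printed statement fails. Identity (3) fails too: its left side is $\{\bar r\}$ and its right side is $\{\bar r,r^0\}$.

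### 5.2 Loosely Constrained Problems

The preceding example shows that convexity alone is not enough in Proposition 2(c). The other half of that condition is not enough either.

Let $R^\nu=\{\bar r,\ r^0-\nu^{-1}\mathbf 1\}$. The two points have total masses $1$ and $e^{1/\nu}$, so $P^\nu$ is loosely constrained, vacuously. We have $R^\nu\to\{\bar r,r^0\}$, and both hypotheses of the printed statement hold. Again $r^\nu=\bar r$ for all $\nu$, and the conclusions fail.
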